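# On the full support theorem for species sampling priors: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bissiri and Ongaro characterized the species sampling priors on a separable metrizable space that have full weak support. Their condition is that, with positive probability, the weights are all arbitrarily small while their total is arbitrarily close to one. We give a short, self-contained proof of this theorem, which treats proper and improper processes together. Sufficiency follows from one variance computation, with locations sampled from the measure to be approximated. Necessity follows from inspecting one open set. The original theorem assumes a diffuse base measure, whereas the proof given here needs only that its support be infinite.

**MSC 2020 subject classifications:** Primary 62G99, 60G57; secondary 62F15.

**Keywords and phrases:** Bayesian nonparametrics, Maurey's empirical method, species sampling priors, weak support.

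**Contents**

1. Introduction
2. General results
3. Illustrations
   - 3.1 Base measures with atoms
   - 3.2 Dependent locations
4. Discussion and conclusions

A. Proof of Theorem 2

References

## 1. Introduction

A nonparametric prior should not exclude any plausible distribution before the data are seen. The usual way to express this is to ask that its weak support be as large as possible. The same requirement, placed on the prior of a mixing distribution, appears among the hypotheses of consistency theorems for mixture models; see Wu and Ghosal [13].

This note concerns the species sampling priors of Pitman [12], which attach random weights to i.i.d. locations drawn independently of the weights. The support of the leading example, the Dirichlet prior, was described by Ferguson [5] on the real line and by Majumdar [8] on separable metric spaces. Ongaro and Cattaneo [10] gave a sufficient condition for full support in the wider class. Bissiri and Ongaro [4, Theorem 2] then found necessary and sufficient conditions, for a diffuse base measure on a separable metrizable space. Their criterion has become a standard tool for checking new priors; see Gil-Leyva and Mena [7] and Mena, Merkatas, Nicoleris and Rodríguez [9].

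The only earlier proof of the criterion known to us is the original one, which takes about five pages and rests on three lemmas. Its main step is an induction that groups consecutive weights into blocks whose sums approximate the probabilities of the cells of a partition.

We show that no grouping is needed. To approximate a measure $\mu$ with given small weights, draw the locations from $\mu$ itself. A variance bound shows that some choice of locations works. By continuity, all nearby choices work too, and the prior gives these positive probability. The resulting proof is valid whenever the base measure has infinite support, and so in particular whenever it is diffuse.

The ingredients have earlier sources. Sampling from a measure to obtain a finite approximation of it is Maurey's empirical method; see Pisier [11] and Barron [1, Lemma 1]. Gil-Leyva and Mena [7] use the same second moment to show that species sampling processes with vanishing tie probability approach their base measure. Placing finitely many locations in prescribed neighborhoods is a familiar step in support arguments; see Ghosal and van der Vaart [6, Chapter 3]. For necessity we keep an idea of [4], namely to test the prior at a measure that is spread evenly over many sets. What is offered here is the combination of these ideas into a short proof of the whole theorem.

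Section 2 states the theorem, Section 3 gives two by-products of the argument, and Section 4 compares it with the original. The proof is in the Appendix.

## 2. General results

Let $\mathbb X$ be a separable metrizable space, with a compatible metric fixed. Let $\mathcal P$ be the set of its Borel probability measures, endowed with the weak topology. Write $\nu f=\int f\,d\nu$, and let $\|\cdot\|$ denote the Euclidean norm. The support $S_\mu$ of a probability measure $\mu$ is the set of points all of whose open neighborhoods have positive measure. It is closed, and $\mu(S_\mu)=1$ by separability.

We use two textbook facts about the weak topology (see Billingsley [3]). The first is its definition, and the second is part of the portmanteau theorem.

**(a)** Every neighborhood of $\mu\in\mathcal P$ contains a set $\{\nu:\|\nu f-\mu f\|<\eta\}$, for some $\eta>0$, some $k\ge1$ and some bounded continuous $f:\mathbb X\to\mathbb R^k$.

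**(b)** If $G\subset\mathbb X$ is open and $t$ is real, then $\{\nu:\nu(G)>t\}$ is open.

Fix $\alpha\in\mathcal P$, put $S=S_\alpha$, and let
$$
\mathcal P_S=\{\mu\in\mathcal P:\mu(S)=1\}=\{\mu\in\mathcal P:S_\mu\subset S\}.
$$
Let $(P_j)_{j\ge1}$ be nonnegative random weights with total $T=\sum_{j\geq 1}P_j\le1$. Let $(Z_j)_{j\ge1}$ be i.i.d. with law $\alpha$ and independent of the weights. The associated species sampling process is
$$
P=\sum_{j\ge1}P_j\,\delta_{Z_j}+(1-T)\,\alpha. \tag{1}
$$
Its mean is $\alpha$, and its law is denoted by $\Pi$. It is called *proper* if $T=1$ almost surely. We write $\bar P_j=P_j/T$, with $\bar P_j=0$ when $T=0$. The usual definition also requires $\alpha$ to be diffuse. That forces $S$ to be infinite, which is the only consequence of diffuseness that we shall need.

**Proposition 1** (cf. [4, Proposition 1]). *The support of $\Pi$ is contained in $\mathcal P_S$.*

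*Proof.* The complement of $\mathcal P_S$ is $\{\nu:\nu(S^c)>0\}$. It is open by (b), and it is $\Pi$-null because almost surely every $Z_j$ lies in $S$. $\square$

**Definition.** The prior $\Pi$ has *full support* if its support equals $\mathcal P_S$.

For diffuse $\alpha$, the next statement is Theorem 2 of Bissiri and Ongaro [4].

**Theorem 2.** *Let $\Pi$ be the law of (1), and suppose that $S$ is infinite, as is the case when $\alpha$ is diffuse. Then these three conditions are equivalent.*

*i. $\Pi$ has full support.*

*ii. For each $\varepsilon>0$,*
$$
\mathbb P\Big(\max_{j\ge1}\bar P_j<\varepsilon,\ T>1-\varepsilon\Big)>0. \tag{2}
$$

*iii. For each $\varepsilon>0$ there exists $m\ge1$ such that*
$$
\mathbb P\Big(\max_{1\le j\le m}P_j<\varepsilon,\ \sum_{j=1}^mP_j>1-\varepsilon\Big)>0. \tag{3}
$$

The proof is given in the Appendix. Setting $T=1$ in condition ii gives the form most often used, which for diffuse $\alpha$ is [4, Corollary 3].

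**Corollary 3.** *If $P$ is proper and $S$ is infinite, then $\Pi$ has full support exactly when $\mathbb P(\max_{j\geq 1}P_j<\varepsilon)>0$ for all $\varepsilon>0$.*

## 3. Illustrations

The criterion is applied to the main families of weights in [4, Section 3]. Here we record two extensions that require no change in the argument.

### 3.1. Base measures with atoms

Base measures with atoms, such as spike-and-slab measures, also occur in species sampling models; see Bassetti and Ladelli [2]. Conditions ii and iii involve only the weights. Hence a law for the weights that gives full support with one diffuse base measure gives full support with every base measure whose support is infinite.

The assumption on $S$ cannot be dropped. Suppose that $S=\{x_1,\dots,x_s\}$. Let $(P_1,\dots,P_s)$ be uniform on the simplex of probability vectors, and let $P_j=0$ for $j>s$. Then $\max_jP_j\ge1/s$, so condition ii fails. However, the event $\{Z_1=x_1,\dots,Z_s=x_s\}$ has positive probability, and conditionally on it $P$ is uniform on $\mathcal P_S$. So $\Pi$ has full support.

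### 3.2. Dependent locations

The locations may depend on each other and on the weights, provided that no open set of configurations is ruled out.

**Proposition 4.** *Let $S$ be infinite. Replace the assumptions on $(Z_j)_{j\ge1}$ in (1) by the following: each $Z_j$ lies in $S$ almost surely and, for each $m$, the vector $(Z_1,\dots,Z_m)$ has a conditional distribution given $(P_1,\dots,P_m)$ whose support is almost surely $S^m$. Then each of conditions ii and iii holds if and only if the support of $\Pi$ is $\mathcal P_S$.*

*Proof.* The law of the locations is used twice. Proposition 1 needs $Z_j\in S$ almost surely. Display (6) in the Appendix needs an open set that meets $S^m$ to have positive conditional probability given $(P_1,\dots,P_m)$. Both properties are now assumed. $\square$

## 4. Discussion and conclusions

The proof of sufficiency in [4] has four stages. It separates the normalized discrete part of $P$ from the rest (Lemma 10 there), groups the weights by induction (Lemma 11), and places each block in a cell (Lemma 12). It then passes from partitions to general neighborhoods by means of continuity sets.

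None of these stages is needed here. A single vector-valued test function describes the neighborhood, and the bound (5) below replaces the grouping. The remaining atoms and the term $(1-T)\alpha$ are absorbed together in one remainder of small mass. Moreover, starting from the finite condition iii lets us close a cycle of three implications, one of which is immediate.

## Appendix A: Proof of Theorem 2

**i implies ii.** Given $\varepsilon>0$, choose $n\ge2$ with $2/(n-1)<\varepsilon$. Since $S$ is infinite, there are $2n$ disjoint open balls centered at points of $S$. Let $B_1,\dots,B_n$ be the $n$ of them with the smallest $\alpha$-measure, and let $B_0$ be the complement of $B_1\cup\dots\cup B_n$. Then $\alpha(B_0)\ge1/2$.

The set
$$
U=\Big\{\nu:\nu(B_i)>\frac1{n+1}\ \text{ for } i=1,\dots,n\Big\}
$$
is open by (b). It contains the uniform distribution on the centers of $B_1,\dots,B_n$, which belongs to $\mathcal P_S$. Hence $\mathbb P(P\in U)>0$ by condition i.

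If $P\in U$, then, since the total mass is one,
$$
P(B_0)<\frac1{n+1},\qquad P(B_i)<\frac2{n+1}\quad(i=1,\dots,n). \tag{4}
$$
Each $Z_j$ lies in one of $B_0,\dots,B_n$, so $P_j<2/(n+1)$ for all $j$. Also $(1-T)/2\le(1-T)\alpha(B_0)\le P(B_0)$, so $1-T<2/(n+1)$. Therefore $T>(n-1)/(n+1)>1-\varepsilon$ and $\max_j\bar P_j\le2/(n-1)<\varepsilon$. This proves (2).

**ii implies iii.** We have $P_j\le\bar P_j$, and $\sum_{j\le m}P_j$ increases to $T$. So the event in (2) is covered by the countably many events in (3), for $m\ge1$, and one of these has positive probability.

**iii implies i.** By Proposition 1, it is enough to show that $\mathbb P(P\in U)>0$ for every open neighborhood $U$ of any $\mu\in\mathcal P_S$. Centering and rescaling the function in (a), we obtain a continuous $f:\mathbb X\to\mathbb R^k$ and a number $\delta\in(0,1)$ such that
$$
\|f\|\le1,\qquad \mu f=0,\qquad \{\nu:\|\nu f\|<2\delta\}\subset U.
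$$
Apply condition iii with $\varepsilon=\delta^2$, and call $E$ the event in (3).

Fix any value $p=(p_1,\dots,p_m)$ taken by $(P_1,\dots,P_m)$ on $E$, and let $Y_1,\dots,Y_m$ be i.i.d. with law $\mu$. The vectors $f(Y_j)$ are independent and centered, so
$$
\mathbb E\,\Big\|\sum_{j=1}^mp_jf(Y_j)\Big\|^2=\sum_{j=1}^mp_j^2\,\mathbb E\|f(Y_j)\|^2\le\max_{j\le m}p_j<\delta^2. \tag{5}
$$
The $Y_j$ lie in $S$ almost surely. Hence the open set
$$
G_p=\Big\{z\in\mathbb X^m:\Big\|\sum_{j=1}^mp_jf(z_j)\Big\|<\delta\Big\}
$$
contains a point of $S^m$, and with it a product $V_1\times\dots\times V_m$ of open sets that meet $S$. Consequently
$$
\mathbb P\big((Z_1,\dots,Z_m)\in G_p\big)\ge\prod_{j=1}^m\alpha(V_j)>0. \tag{6}
$$

The locations are independent of the weights, so integrating (6) over $p$ shows that the event
$$
E\cap\Big\{\Big\|\sum_{j=1}^mP_jf(Z_j)\Big\|<\delta\Big\}
$$
has positive probability. On this event, $P-\sum_{j\le m}P_j\delta_{Z_j}$ is a nonnegative measure of total mass less than $\delta^2$. Thus $\|Pf\|<\delta+\delta^2<2\delta$, and $P\in U$. $\square$
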